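# Can your graph be boosted? The exact limit of boosting through graph propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosted trees can be applied to graph data by passing their outputs through a propagation operator. Convergence is known when this operator is linear, but not when it is a graph neural network (GNN) or a nonconvex smoother. We determine, for every family of propagation operators, the smallest squared error that black-box boosting can guarantee. For disjoint copies of one continuous operator and a well-specified model, it is the largest variance that the outputs can have while remaining uncorrelated with the inputs. Every error above this floor is reached in a constant number of rounds by boosted smoothing with a linear propagation matrix chosen anew in each round. Below the floor, every algorithm needs polynomially many rounds in the number of weak hypotheses, whatever its graph-independent label budget. As applications, robust smoothing can be boosted exactly when its energy is strictly convex. A two-layer graph convolutional network (GCN) can be boosted exactly when its scalar nonlinearity is monotone. Three ReLU layers, or one attention layer, can make boosting impossible.

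## 1 Introduction

When the nodes of a graph carry tabular features, it is natural to let a tree ensemble read the features and a separate module handle the edges. The ensemble gives each node a score, and a *propagation map* $T$ turns the scores into predictions. The tree learner never sees the graph.

Two designs of this kind are prominent. BGNN (Ivanov & Prokhorenkova, 2021) takes $T$ to be a GNN. EBBS (Chen et al., 2022) takes $T$ to be the minimizer of a graph-regularized energy. For quadratic energies, where $T$ is linear, Chen et al. prove that the training loss converges. They suspect that no similar guarantee exists for BGNN (their Remark 2), and they leave nonconvex energies unresolved (their Remark 3). Both issues belong to one question: *through which propagation maps is boosting possible at all?*

Nonconvexity of the loss does not decide this, because a booster may use surrogate gradients and combine its trees in any way. We give a necessary and sufficient condition that covers all such algorithms, and an exact formula for the best achievable error when the condition fails. The method that attains this error has the same form as EBBS. It sends residuals backward through a linear propagation matrix, fits a tree, and sends the tree forward through the same matrix.

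The table lists the consequences for common architectures. Except in the first row, the model is assumed to be well specified.

| Propagation | Can the error be driven to zero? |
|---|---|
| Linear smoothing | Yes, and so can the excess error for arbitrary labels |
| Edge penalty $\lambda\rho((z_i-z_j)^2)$, degree at most $\Delta$ | Exactly when $s^2+2\lambda\Delta\rho(s^2)$ is strictly convex |
| Two-layer GCN of any width | Exactly when its scalar nonlinearity is monotone |
| Three-layer ReLU GCN | No, already with width one on 4-cycles |
| Attention weights $e^{\alpha u_j}$ on a matching | No, the optimal error is $\frac14\tanh^2\alpha$ |

## 2 Background

### 2.1 Boosted Smoothing

Gradient boosting (Friedman, 2001) repeatedly fits a weak hypothesis to a vector of pseudo-residuals. EBBS applies it to the squared loss of $Pf(X)$. Here $f(X)$ is the score vector, $L$ is the graph Laplacian, and $P$ is $(I+\lambda L)^{-1}$ or its approximation by $k$ gradient steps. The pseudo-residual is $P^\top$ applied to the residuals of the labeled nodes.

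With momentum, the training loss is within $O(1/t^2+e^{-ck})$ of optimal after $t$ rounds. The constant depends on the minimal cosine angle of the weak hypotheses (Lu & Mazumder, 2020; Lu et al., 2020). For heterophilous graphs, EBBS uses the robust energies of Yang et al. (2021), which make $T$ nonlinear.

### 2.2 Prior Attempts to Learn through Nonlinear Maps

Recent convergence results for boosted trees assume a convex loss (Zozoulenko et al., 2026). Statistical rates are available for GNN regression on one graph (Chen et al., 2026). Neither line says which nonlinear maps can be boosted.

Monotonicity is a known sufficient condition for learning through a nonlinearity. The closest work is Kalai (2004), who learns monotone scalar links by boosting a correlation guarantee. See also Kakade et al. (2011), Juditsky & Nemirovski (2019), and, for GNN layers, Xu et al. (2022). Our positive examples use their monotonicity argument. The clipped additive update in our algorithm follows agnostic boosting (Feldman, 2010).

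Mukherjee & Schapire (2013) and Globus-Harris et al. (2023) give necessary and sufficient conditions on the *weak hypotheses*. Our condition is on the *propagation map* and holds uniformly over weak classes. For aggregate labels, Sabato & Tishby (2012) obtain multiple-instance learners by boosting. Makhija & Saket (2024) give data sets that admit weak classifiers but no strong one. In our hard instances for the well-specified case, a perfect ensemble exists and cannot be found.

Vanishing correlations are a familiar obstacle for Gaussian single-index models (Ben Arous et al., 2021), and nonconvex level sets are one for multicalibration (Noarov & Roth, 2023). Our lower bound follows Freund (1995) in simulating the weak learner with uninformative random hypotheses. The main added difficulty is that our weak learner can be exact, so it responds to arbitrarily small correlations.

## 3 Boosting through General Propagation

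Let $\Omega=[-1,1]^n$. We write $\langle x,y\rangle=\frac1n x\cdot y$ and $\|x\|^2=\langle x,x\rangle$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are unnormalized, and logarithms are natural.

### 3.1 The Learning Problem

A *propagation map* is any function $T:\Omega\to\Omega$. It encodes the graph and the architecture. We write $T^{\oplus N}$ for the map that acts as $T$ on each of $N$ disjoint copies of the graph. An *instance* has three parts.

1. A weak class $\mathcal H=\{\pm h^1,\dots,\pm h^K\}\subset\Omega$. We call the $h^k$ *columns*. They might be the value patterns of all $\pm1$-valued trees of a given depth on the node features.
2. A comparator $u^*\in\Omega\cap B\,\mathrm{conv}(\mathcal H)$, which is an ensemble of total weight at most $B$.
3. Mean labels $\bar y\in\Omega$. An example is a uniformly random node $i$ with a label $y\in[-2,2]$ satisfying $\mathbb E[y\mid i]=\bar y_i$.

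For $\tau\in[0,1]$, a *$\tau$-accurate weak learner* maps each $r\in\mathbb R^n$ to some $h\in\mathcal H$ with
$$r\cdot h\ \ge\ \max_{h'\in\mathcal H}r\cdot h'-\tau\|r\|_1 .$$
It is *exact* if $\tau=0$. For $\pm1$-valued columns, an exact weak learner is the least-squares fit used in EBBS.

A *booster* knows $T$, $K$ and $B$, receives $m$ independent examples, and makes $t$ adaptive calls to the weak learner. It sees each returned hypothesis on all nodes and has no other access to the features. It may use randomness and unlimited computation, and it may output any $z\in\Omega$.

Fix $C\in[1,\infty]$. The *excess risk* of $z$ is
$$\mathcal E(z)=\|z-\bar y\|^2-C\,\|T(u^*)-\bar y\|^2 .$$
The choice $C=1$ asks the booster to match the best ensemble for arbitrary labels. The choice $C=\infty$ denotes the *well-specified* case, in which we admit only $\bar y=T(u^*)$ and the second term is zero.

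### 3.2 A Covariance Condition

A weak learner responds only to correlation. This suggests asking how much the labels can vary without being correlated with any score.

A *pair* is a finitely supported random element $(U,Y)$ of $\Omega\times\Omega$, with $Y=T(U)$ required when $C=\infty$. Put
$$v(Y)=\mathbb E\|Y-\mathbb EY\|^2,\qquad G(U,Y)=v(Y)-C\,\mathbb E\|Y-T(U)\|^2,$$
$$c_i=\max_j|\mathrm{Cov}(Y_i,U_j)|,\qquad c(U,Y)=\Big(\frac1n\sum_i c_i^2\Big)^{1/2}.$$

**Definition 1.** For $\epsilon\ge0$, let $\kappa_T(\epsilon)\in[0,\infty]$ be the least $\kappa$ such that
$$G(U,Y)\le\epsilon+\kappa\,c(U,Y)\quad\text{for all pairs,}\tag{1}$$
with $\kappa_T(\epsilon)=\infty$ if no finite $\kappa$ works. The *floor* of a family $\mathcal T$ of maps is
$$\epsilon^*(\mathcal T)=\inf\Big\{\epsilon\ge0:\ \sup_{T\in\mathcal T}\kappa_T(\epsilon)<\infty\Big\}.$$

Since $G\le1$, the floor lies in $[0,1]$. It does not involve the weak class.

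### 3.3 From Covariances to Linear Propagation

The dual form of (1) supplies a linear propagation matrix for every vector of current predictions.

**Lemma 1.** *Suppose $\kappa_T(\epsilon)\le\kappa<\infty$. For every $z\in\Omega$ there are a matrix $W$ with rows $w_i$ and a vector $d$ such that*
$$\frac1n\sum_i\|w_i\|_1^2\le\kappa^2,\qquad\|d\|\le\kappa+2,\tag{2}$$
*and, for all $u,y\in\Omega$ (with $y=T(u)$ if $C=\infty$),*
$$\|y-z\|^2-C\|y-T(u)\|^2\ \le\ \epsilon+\langle y-z,\ Wu+d\rangle.\tag{3}$$

Thus, while the excess risk exceeds $\epsilon$, a linearly propagated comparator is correlated with the residual. This gives the following method, in which we assume that $t$ divides $m$.

> **Algorithm 1: Boosting with adaptive linear propagation**
>
> Set $z^0=0$. For $s=0,\dots,t-1$:
>
> 1. Choose $(W,d)$ satisfying (2) and (3) at $z=z^s$.
> 2. From $m/t$ fresh examples $(i,y)$, form $\hat r=\frac tm\sum(y-z^s_i)\,w_i$.
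> 3. Call the weak learner on $\hat r$ to obtain $h$.
> 4. Set $z^{s+1}=z^s+\frac1{s+2}(BWh+d)$, and clip each entry to $[-1,1]$.
>
> Output $z^t$.

For $T(u)=Pu$, one can take $W=2P$ and $d=-2z$. Step 2 then computes the EBBS pseudo-residual up to scale, and Step 4 is a clipped Frank–Wolfe step.

## 4 Convergence Analysis

Let $\mathcal T$ be closed under $T\mapsto T^{\oplus N}$, and fix $B\ge2$. Call $\epsilon\ge0$ *attainable* if there are an accuracy $\tau>0$, a label budget $m(K)$ and a call budget $t(K)=K^{o(1)}$ with the following property. For every $T\in\mathcal T$ and every $K$, some booster within these budgets has $\mathbb E\,\mathcal E\le\epsilon$ on every instance, with every $\tau$-accurate weak learner. The function $m$ is arbitrary, but the budgets may not depend on the graph.

**Theorem 1.** *The infimum of the attainable errors is exactly $\epsilon^*(\mathcal T)$. Algorithm 1 attains every larger error with $O(1)$ calls and $O(\log 2K)$ labels. If $\mathcal T$ consists of disjoint unions of its members on at most $n_0$ nodes, for some fixed $n_0$, then the infimum is the same when the weak learner is exact.*

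The theorem follows from two quantitative bounds. All proofs are in the supplementary.

**Theorem 2.** *If $\kappa_T(\epsilon)\le\kappa<\infty$, then on every instance Algorithm 1 satisfies*
$$\mathbb E\,\mathcal E(z^t)\ \le\ \epsilon+\frac{((B+1)\kappa+2)^2}{t+2}+3B\kappa\tau+6B\kappa\sqrt{\frac{2t\log(2K)}m}.$$

**Theorem 3.** *Let $T$ act on $n$ nodes and let $(U,Y)$ be a pair. Let $\tau\in[0,1]$, $\omega=\min(n,\tau^{-2})$, $\delta\in(0,1]$ and $\ell=2$. Suppose that positive integers $p,K,m,t$ satisfy*
$$K\ge e^{400\omega p},\qquad m\,c(U,Y)^2\le\delta p,\qquad \ell t\le\delta e^p.\tag{4}$$
*Let $N\ge\max(m^2/\delta,128p)$. For every booster for $T^{\oplus N}$ with $m$ examples and $t$ calls, there are an instance with $K$ columns and $B=2$, and a $\tau$-accurate weak learner, for which*
$$\mathbb E\,\mathcal E(z)\ \ge\ G(U,Y)-27\delta .$$
*If all entries of $U$ are multiples of $1/Q$ for a positive integer $Q$, the same holds with $\ell=4Q$ and with $\pm1$-valued columns.*

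**Remark 1.** Theorem 2 bounds the error over all nodes, including the unlabeled ones. It involves neither $n$ nor a minimal cosine angle. For graphs with bounded components, fixed accuracy and large $K$, the two theorems place the label complexity between order $\kappa^2\log K$ and order $(1+\kappa)^4\log K$. Here $\kappa$ is evaluated slightly above the target error for the lower bound and slightly below it for the upper bound.

**Remark 2.** The obstruction concerns access to the features. In Theorem 3 the comparator is a combination of only $\ell$ columns. A search over all $K^\ell$ candidates would therefore need just $O(\ell\log K)$ labels at fixed accuracy. A booster needs $K^{\Omega(1)}$ calls, which is exponential in the description length of a weak hypothesis. In the $\pm1$-valued version, the weak class is simply the stumps of a table with $K$ binary features.

**Corollary 1.** *If $T$ is continuous, the floor of its disjoint copies is*
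$$\max\{G(U,Y):\ \mathrm{Cov}(Y_i,U_j)=0\ \text{for all }i,j\}.$$
*In the well-specified case, boosting can therefore reach zero error if and only if every $U$ that is uncorrelated with $T(U)$ makes $T(U)$ constant.*

## 5 Broader Forms of Propagation

We now evaluate the condition. The floor of a single map means the floor of its disjoint copies. All the positive floors below occur on components of fixed size, so they hold even with an exact weak learner.

**Linear Propagation.** Both $(I+\lambda L)^{-1}$ and its $k$-step approximation in EBBS are stochastic matrices, so they map $\Omega$ to itself.

**Proposition 1.** *Let $C=1$. Every affine $T$ has $\kappa_T(0)\le2$. If $T$ is not affine, then $sT$ has positive floor for all sufficiently small $s>0$.*

Shrinking $T$ is equivalent to widening the range of the labels. So only affine propagation allows a booster to match the best ensemble for arbitrary labels of every range. For the rest of this section we take $C=\infty$.

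**Robust Energies.** Let $\lambda>0$, and let $\rho:[0,\infty)\to\mathbb R$ be continuous and nondecreasing. Define $T(u)$ to be a global minimizer of
$$\|z-u\|_2^2+\lambda\sum_{\{i,j\}\in E}\rho\big((z_i-z_j)^2\big).\tag{5}$$
Ties may be broken by any fixed rule applied to each component separately. Working with scores in $[-M,M]$ amounts to replacing $\rho$ by $x\mapsto\rho(M^2x)/M^2$, and we call $M$ the *scale*.

**Proposition 2.** *On the graphs of maximum degree at most $\Delta$, the floor of (5) is zero at every scale if and only if*
$$\varphi(s)=s^2+2\lambda\Delta\,\rho(s^2)$$
*is strictly convex. If $s\mapsto\rho(s^2)$ is itself convex, then $\kappa_T(0)\le2$ for all graphs and all $\lambda$.*

Total variation and Huber smoothing can therefore always be boosted. Now consider two of the nonconvex penalties of Yang et al. (2021). The truncated quadratic fails for every $\lambda>0$, because of its concave kink. For $\rho(x)=\log(x+\eta)$, the minimum of $\frac{d^2}{ds^2}\rho(s^2)$ is $-1/(4\eta)$. This penalty can thus be boosted at every scale precisely when $\lambda\Delta\le4\eta$.

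**Graph Neural Networks.** Let $S$ be a symmetric stochastic matrix, such as the GCN matrix $(A+I)/(\Delta+1)$ of a $\Delta$-regular graph. With one input and one output channel, a two-layer GCN of any width computes $S\phi(Su)$ for a scalar function $\phi$ applied entrywise.

**Proposition 3.**

*(a) Let $\phi:[-1,1]\to[-1,1]$ be $\Lambda$-Lipschitz and $T(u)=S\phi(Su)$. If $\phi$ is monotone, then $\kappa_T(0)\le\Lambda$ on every graph. Otherwise the floor is positive on every graph.*

*(b) On the 4-cycle, $T(u)=S\,\mathrm{ReLU}\big(S\,\mathrm{ReLU}(Su)-\frac15\mathbf 1\big)$ has positive floor.*

*(c) On a single edge with self-loops, the attention layer*
$$T(u)_1=T(u)_2=\frac{u_1e^{\alpha u_1}+u_2e^{\alpha u_2}}{e^{\alpha u_1}+e^{\alpha u_2}},\qquad\alpha\ge0,$$
*has floor exactly $\frac14\tanh^2\alpha$. Max pooling has floor exactly $\frac14$.*

This confirms the suspicion of Chen et al. for the version of BGNN in which the GNN receives the tree outputs alone. Training the GNN weights cannot help, since the lower bound holds even when the true network is given.

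**Remark 3.** Scarce or noisy labels are not the cause of the failures in Proposition 3. Suppose that, in place of the examples, the booster is given $\bar y$ exactly on a fixed fraction $\pi$ of the components. The lower bound then persists with $v(Y)$ replaced by $(1-\pi)v(Y)$, as shown at the end of Section B.

## 6 Discussion

Whether a graph model can be boosted is decided by one covariance inequality for its propagation map. When the inequality holds, linear propagation of residuals suffices, even if the model is nonlinear. When it fails, no surrogate loss or aggregation rule can repair the failure.

The results have several limits. The lower bound is a worst case over weak classes and does not cover algorithms that also read the raw features. Lemma 1 is an existence statement, although we give $(W,d)$ explicitly for linear maps and convex penalties. Algorithm 1 returns predictions on the given graph, which need not have the form $T(u)$. Finally, the error floor is exact, but the exponent of $\kappa$ in the label complexity is only located between two and four.

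# Supplementary Materials

We use two standard inequalities.

- *Hoeffding.* A sum of independent variables, lying in intervals of lengths $2x_j$, exceeds its mean by more than $x$ with probability at most $\exp(-x^2/(2\sum_jx_j^2))$.
- *Massart.* If $\xi$ is a vector of independent uniform signs and $\mathcal X$ is a finite set, then $\mathbb E\max_{x\in\mathcal X}\xi\cdot x\le\sqrt{2\log|\mathcal X|}\,\max_{x\in\mathcal X}\|x\|_2$.

## A Technical Details Regarding Convergence

**Proof of Lemma 1.** The set of $(W,d)$ satisfying (2) is compact and convex, and each constraint (3) is a closed affine constraint on it. By compactness it suffices to satisfy finitely many constraints at once. By the minimax theorem it then suffices to satisfy (3) in expectation for each pair $(U,Y)$, with $(W,d)$ allowed to depend on the pair.

Write $c=c(U,Y)$, and let $j(i)$ attain the maximum that defines $c_i$. Put $w_i=\pm(\kappa c_i/c)\,e_{j(i)}$, with the sign of the corresponding covariance. If $c=0$, put $W=0$. Set $d=\mathbb EY-z-W\,\mathbb EU$. Then (2) holds, and
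$$\mathbb E\langle Y-z,WU+d\rangle=\kappa c+\|\mathbb EY-z\|^2 .$$
The expectation of the left side of (3) is $G(U,Y)+\|\mathbb EY-z\|^2$. So (1) gives the claim. ∎

**Proof of Theorem 2.** Condition on the past at round $s$, and write $z=z^s$. The mean of $\hat r$ is $r=\frac1nW^\top(\bar y-z)$, so $r\cdot h=\langle\bar y-z,Wh\rangle$.

Since $|y-z_i|\le3$, condition (2) gives $\mathbb E\|\hat r\|_1\le3\kappa$. Each example contributes at most $3\|w_i\|_1$ in absolute value to the correlation with any hypothesis. Symmetrization, Massart's inequality and Jensen's inequality therefore give
$$\mathbb E\max_{h'\in\mathcal H}(\hat r-r)\cdot h'\ \le\ \zeta:=6\kappa\sqrt{2t\log(2K)/m}.$$
Let $h^\circ$ maximize $r\cdot h'$ over $\mathcal H$. The returned hypothesis $h$ satisfies
$$\mathbb E\,r\cdot h\ \ge\ \mathbb E\,\hat r\cdot h-\zeta\ \ge\ r\cdot h^\circ-3\kappa\tau-\zeta .$$
Also $B\,r\cdot h^\circ\ge r\cdot u^*$. Applying (3) to $(u^*,\bar y)$, we obtain
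$$\mathbb E\langle\bar y-z,\ BWh+d\rangle\ \ge\ \mathcal E(z)-\epsilon',\qquad \epsilon':=\epsilon+B(3\kappa\tau+\zeta).$$

By (2), $\|BWh+d\|\le D:=(B+1)\kappa+2$. Clipping does not increase the distance to $\bar y$. Expanding the square, the numbers $x_s=\mathbb E\,\mathcal E(z^s)-\epsilon'$ satisfy
$$x_{s+1}\le\frac{s}{s+2}\,x_s+\frac{D^2}{(s+2)^2}.$$
Hence $x_1\le D^2/4$. Since $(s+1)(s+3)\le(s+2)^2$, induction gives $x_s\le D^2/(s+2)$ for all $s\ge1$. ∎

## B Technical Details Regarding the Lower Bound

We build a random instance in which a few *planted* columns generate the comparator and all other columns are independent *decoys*. We then show that every query can be answered by a decoy.

### B.1 The Random Instance

Call the $N$ copies of the graph *blocks*. Draw independent copies $(U_b,Y_b)$ of the pair, and set $u^*=(U_b)_b$ and $\bar y=(Y_b)_b$. A label at node $j$ takes the value $y\in\{-2,2\}$ with probability $\frac12(1+y\bar y_j/4)$, so its mean is $\bar y_j$. Let $a=\mathbb EU$, repeated across blocks when it is indexed by all nodes.

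**Planted columns.** In the general version, the two planted columns are $(u^*\pm\xi)/2$, where $\xi$ has independent uniform signs. In the $\pm1$-valued version, independently at each node $j$, assign $2Q+Qu_j^*$ plus signs and $2Q-Qu_j^*$ minus signs to the $4Q$ planted columns in uniformly random order.

In both versions $u^*$ is twice the average of the $\ell$ planted columns. Each planted column has the following property.

> **(P)** Given $u^*$, $\bar y$ and the examples, its entries are independent and lie in $[-1,1]$. Entry $j$ has mean $u_j^*/2$ and a law that depends only on $u_j^*$.

Let $\nu$ be the unconditional law of a planted column on one block.

**Decoys.** The other $K-\ell$ columns are independent of each other and of everything above. There are two cases.

- *Case 1: $\tau^{-2}\le n$.* Each decoy has law $\nu^{\otimes N}$.
- *Case 2: $\tau^{-2}>n$.* Each decoy has independent $\pm1$ entries with means $a_j/2$. Here we replace $\tau$ by $0$, which only strengthens the conclusion.

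**Weak learner.** On input $r$, it finds the signed decoy with the largest correlation, breaking ties in a fixed order. It returns this decoy if that is a $\tau$-accurate answer. Otherwise it returns the best signed planted column.

**Conditioning on the examples.** Call the examples *good* if they lie in distinct blocks and $\sum c_i^2\le p$. The sum runs over the positions $i$ of the sampled nodes within their blocks. A union bound and Markov's inequality show that they fail to be good with probability at most
$$\frac{m^2}{2N}+\frac{m\,c(U,Y)^2}{p}\le\frac{3\delta}2.$$

Given good examples, the blocks remain independent. In a block with label $y$ at position $i$, the conditional density of $(U_b,Y_b)$ with respect to its prior is
$$\frac{1+yY_{b,i}/4}{1+y\,\mathbb EY_i/4}\le3 .$$
The conditional mean of $U_{b,j}$ differs from $a_j$ by $(y/4)\,\mathrm{Cov}(Y_i,U_j)/(1+y\,\mathbb EY_i/4)$, which is at most $c_i$ in absolute value. Blocks without a label keep their prior. Hence the shifts $\theta_b=\|\mathbb E[U_b\mid\text{examples}]-a\|_\infty$ satisfy
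$$\sum_b\theta_b^2\le p.\tag{6}$$

### B.2 Decoys Dominate Every Fixed Query

**Lemma 2.** *Fix good examples. For every $r\in\mathbb R^{nN}$ there is a level $q(r)$ such that a decoy $g$ and a planted column $h$ satisfy*
$$\Pr[r\cdot g\ge q(r)]\ge e^{-200\omega p},\qquad \Pr\big[r\cdot h>q(r)+\tau\|r\|_1\ \big|\ \text{examples}\big]\le2e^{-p}.$$

**Proof.** We may assume $r\ne0$. All probabilities for $h$ are conditional on the examples.

*Case 1.* Normalize so that $\|r\|_1=1$. Let $J$ be the set of blocks with $\|r_b\|_1>\tau^2/(32p)$ or $\theta_b>\tau/2$. By (6), $|J|\le36p/\tau^2$. Moreover
$$\sum_{b\notin J}\|r_b\|_1^2\le\frac{\tau^2}{32p}.$$

Put $A=\frac12\sum_{b\notin J}r_b\cdot a$. Outside $J$, the contribution of $g$ has mean $A$, and that of $h$ has mean at most $A+\tau/4$. By Hoeffding's inequality over blocks, the contribution of $g$ is at least $A-\tau/4$ with probability at least $1-e^{-p}\ge\frac12$. The contribution of $h$ exceeds $A+\tau/2$ with probability at most $e^{-p}$.

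Let $q_J$ be the largest number that the contribution of $g$ on $J$ reaches with probability at least $3^{-|J|}e^{-p}$. That contribution exceeds $q_J$ with probability less than $3^{-|J|}e^{-p}$. On $J$, the law of $h$ has density at most $3^{|J|}$ with respect to the law of $g$. So the contribution of $h$ on $J$ exceeds $q_J$ with probability at most $e^{-p}$.

Take $q(r)=q_J+A-\tau/4$. The bound for $h$ follows. The parts of $g$ inside and outside $J$ are independent, so $g$ reaches $q(r)$ with probability at least $\frac12\,3^{-36\omega p}e^{-p}\ge e^{-200\omega p}$.

*Case 2.* We treat large and small coordinates separately, as in Montgomery-Smith (1990). Put $\gamma=4\sqrt{np}$ and $k=8\gamma^2=128np\le nN$. Let $I$ index the $k$ largest values of $|r_j|$, and set
$$R=\sum_{j\in I}|r_j|,\qquad\mu=\min_{j\in I}|r_j|,\qquad\sigma^2=\sum_{j\notin I}r_j^2,\qquad A=\frac12\sum_{j\notin I}r_ja_j .$$
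Define
$$q(r)=R-\frac{k\mu}4+A+(\gamma-2)\sigma .$$

First consider $h$. Let $s_j$ be the sign of $r_j$, chosen arbitrarily if $r_j=0$. By (P), given $u^*$, the variables $1-s_jh_j$ for $j\in I$ are independent, lie in $[0,2]$, and have means at least $\frac12$. Their sum is below $k/4$ with probability at most $e^{-k/32}\le e^{-p}$. Outside this event,
$$\sum_{j\in I}r_jh_j\le R-\frac{k\mu}4.$$

Let $r'$ be $r$ with its entries in $I$ set to zero. Then $\sum_b\|r_b'\|_1^2\le n\sigma^2$. By (6) and Cauchy–Schwarz, $r'\cdot h$ has mean at most $A+\frac12\sqrt{np}\,\sigma$. Hoeffding's inequality over blocks shows that, except with probability $e^{-p}$,
$$r'\cdot h\le A+\big(\tfrac12+\sqrt2\big)\sqrt{np}\,\sigma\le A+(\gamma-2)\sigma .$$
This proves the bound for $h$.

Now consider $g$. It agrees with $s_j$ on all of $I$ with probability at least $4^{-k}$. Independently of this, $X=r'\cdot g-A$ has mean zero and variance at most $\sigma^2$.

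If $\sigma\le2\gamma\mu$, then $k\mu/4\ge\gamma\sigma$. It is then enough that $X\ge-2\sigma$, which has probability at least $\frac34$ by Chebyshev's inequality.

Otherwise $|r'_j|\le\mu<\sigma/(2\gamma)$ for all $j$. Define a new product law by shifting the mean of $g_j$ by $\gamma r'_j/\sigma\in[-\frac12,\frac12]$. Under this law $X$ has mean $\gamma\sigma$ and variance at most $\sigma^2$. So $X\ge(\gamma-2)\sigma$ with probability at least $\frac34$. The second moment of the likelihood ratio is
$$\prod_j\Big(1+\frac{(\gamma r'_j/\sigma)^2}{1-a_j^2/4}\Big)\le e^{4\gamma^2/3}.$$
By Cauchy–Schwarz, the same event has probability at least $\frac9{16}e^{-4\gamma^2/3}$ under the original law.

In either situation, $g$ reaches $q(r)$ with probability at least $\frac12\,4^{-128np}e^{-64np/3}\ge e^{-200np}$. ∎

### B.3 Adaptive Queries

**Proof of Theorem 3.** Extend the booster arbitrarily so that it is defined on all sequences of answers. In the *simulated run*, answer every query with the best signed decoy. This run depends only on the examples, the decoys and the booster's coins.

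On a block containing no example, $Y_b$ is independent of the simulated output. The expected squared error of the simulated run is therefore at least
$$(1-m/N)\,v(Y)\ge v(Y)-\delta.\tag{7}$$
It remains to compare this run with the real one. Fix good examples and the coins.

*The decoys reach the levels.* There are at most $(2K)^t$ sequences of fewer than $t$ signed decoy indices. Fix one, and let $r$ be the query that the booster makes after receiving those decoys as answers. This query depends only on the decoys in the sequence. At least $K-\ell-t$ other decoys are independent of it.

By (4), we have $\ell,t\le e^p\le K^{1/400}$ and $K\ge e^{400}$, so $K-\ell-t\ge K/2$. By Lemma 2, each of these other decoys satisfies $r\cdot g\ge q(r)$ with probability at least $K^{-1/2}$. The same holds for $-r$. A union bound over sequences and signs shows that, except with probability
$$2(2K)^te^{-\sqrt K/2}\le e^{-p}\le\delta,$$
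every query $r$ of the simulated run is answered with correlation at least $\max\{q(r),q(-r)\}$.

*The planted columns do not exceed them.* Given the examples, the planted columns are independent of the simulated queries. Apply Lemma 2 to each of the $t$ queries, $\ell$ planted columns and two signs. Except with probability $4\ell te^{-p}\le4\delta$, no signed planted column has correlation above $\max\{q(r),q(-r)\}+\tau\|r\|_1$ with any simulated query $r$.

Outside these exceptional events every simulated answer is $\tau$-accurate, so the real and simulated runs coincide. Including the chance that the examples are not good, the runs differ with probability at most $6.5\delta$. Squared errors lie in $[0,4]$, so (7) gives
$$\mathbb E\|z-\bar y\|^2\ge v(Y)-27\delta$$
for the real run. The expected comparator error is $\mathbb E\|Y-T(U)\|^2$. Thus the excess risk, averaged over the random instance, is at least $G(U,Y)-27\delta$. Some fixed instance attains this average. ∎

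**Justification of Remark 3.** The pairs used for Proposition 3 satisfy $\mathbb E[U\mid Y]=a$. If $Y_b$ is revealed on some blocks, the blocks remain independent and every shift $\theta_b$ is zero. Case 2 uses only these two facts and (P). The proof therefore applies with $\tau=0$, and with $1-\pi$ in place of $1-m/N$ in (7).

## C Proofs of Theorem 1 and Corollary 1

**Lemma 3.** *If $T$ is a disjoint union of maps $T_b$, then $\kappa_T(\epsilon)\le\max_b\kappa_{T_b}(\epsilon)$.*

**Proof.** Weight each block by its share of the nodes. For any pair, $G$ is the weighted average of its values on the blocks. The quantity $c^2$ is at least the weighted average of its values on the blocks, because each $c_i$ is a maximum over more coordinates. Average (1) over the blocks and apply Jensen's inequality. ∎

**Proof of Theorem 1.** Suppose $\epsilon>\epsilon^*$. Then $\sup_T\kappa_T(\epsilon')<\infty$ for some $\epsilon'<\epsilon$. By Theorem 2, a constant $t$, a small constant $\tau$ and $m=O(\log2K)$ give excess risk at most $\epsilon$.

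Now suppose $0\le\epsilon<\epsilon'<\epsilon^*$, and fix any $\tau>0$, $m(K)$ and $t(K)=K^{o(1)}$. Put $\delta=(\epsilon'-\epsilon)/28$. Choose $K$ so large that $p=\lfloor\tau^2\log K/400\rfloor$ is positive and $2t(K)\le\delta e^p$.

Since $\sup_T\kappa_T(\epsilon')=\infty$, for every $\kappa>0$ some $T\in\mathcal T$ has a pair with $G>\epsilon'+\kappa c$. This pair has $G>\epsilon'$ and $c<1/\kappa$, because $G\le1$. Take $\kappa$ large enough that $m(K)c^2\le\delta p$. Then (4) holds. By Theorem 3, every booster has excess risk above $\epsilon$ on some instance for $T^{\oplus N}\in\mathcal T$.

For the last assertion, Lemma 3 lets us choose $T$ with at most $n_0$ nodes. Repeat the argument with $\tau=0$ and $p=\lfloor\log K/(400n_0)\rfloor$. ∎

**Proof of Corollary 1.** By Lemma 3, the floor is $\inf\{\epsilon:\kappa_T(\epsilon)<\infty\}$. A pair with $c=0$ and $G>\epsilon$ forces $\kappa_T(\epsilon)=\infty$.

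Conversely, if $\kappa_T(\epsilon)=\infty$, there are pairs with $G>\epsilon$ and $c\to0$. Both $G$ and $c$ are continuous functions of the expectation of
$$\big(U,\ Y,\ YU^\top,\ \|Y\|^2,\ \|Y-T(U)\|^2\big).$$
This expectation ranges over the convex hull of a compact set in finite dimension, and that hull is compact. Any limit point therefore comes from a finitely supported pair with $c=0$ and $G\ge\epsilon$.

The same compactness shows that the maximum in the statement is attained. It is nonnegative, as one sees from a constant pair with $Y=T(U)$. ∎

## D Technical Details Regarding Specific Propagation Maps

**Proof of Proposition 1.** If $T(u)=Pu+d_0$ maps $\Omega$ to itself, every row of $P$ has $\ell_1$-norm at most one. Hence
$$\mathbb E\|Y-T(U)\|^2\ \ge\ v(Y)-\frac2n\sum_i\mathrm{Cov}\big(Y_i,(PU)_i\big)\ \ge\ v(Y)-2c .$$
So $\kappa_T(0)\le2$. The explicit choice $W=2P$, $d=2(d_0-z)$ satisfies (3), because
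$$\|y-z\|^2-\|y-T(u)\|^2\le2\langle y-z,\ T(u)-z\rangle.$$

If $T$ is not affine, it fails to be affine on some three collinear points. Let $U$ be uniform on these points. Let $Z$ be the residual of the least-squares affine regression of $T(U)$ on $U$. Then $Z$ has mean zero, is uncorrelated with $U$, and has $v(Z)>0$.

Fix $\eta>0$ with $\eta\|Z\|_\infty\le\frac12$. For $s\le\frac12$, put $Y=s\,\mathbb ET(U)+\eta Z$. For the map $sT$, this pair has $c=0$ and
$$G=2s\eta\,v(Z)-s^2v(T(U)),$$
which is positive for small $s$. ∎

From now on $C=\infty$. We use one sufficient condition and one obstruction.

**Lemma 4.**

*(i) If $\|T(u)-T(u')\|^2\le2\epsilon+\kappa\langle T(u)-T(u'),u-u'\rangle$ for all $u,u'$, then $\kappa_T(\epsilon)\le\kappa$.*

*(ii) If $u^0$ lies on the segment between $u'$ and $u''$ and $T(u')=T(u'')\ne T(u^0)$, then the floor is at least $\frac14\|T(u^0)-T(u')\|^2$.*

**Proof.** For (i), take expectations over two independent copies of $U$. This gives $v(Y)\le\epsilon+\frac\kappa n\sum_i\mathrm{Cov}(Y_i,U_i)\le\epsilon+\kappa c$.

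For (ii), let $U=u^0$ with probability $\frac12$. Divide the remaining mass between $u'$ and $u''$ so that their weighted mean is $u^0$. Then $\mathbb E[U\mid T(U)]=u^0$, so $c=0$, and $v(T(U))$ has the stated value. ∎

**Proof of Proposition 2.** Clipping $z$ to $\Omega$ shows that all minimizers of (5) lie in $\Omega$. Up to a constant, (5) equals $F(z)-2u\cdot z$, where
$$F(z)=\sum_i\Big(1-\frac{\deg i}\Delta\Big)z_i^2+\frac1{2\Delta}\sum_{\{i,j\}\in E}\Big[(z_i+z_j)^2+\varphi(z_i-z_j)\Big].\tag{8}$$

*Sufficiency.* Rescaling preserves strict convexity, so we may take $M=1$. By compactness, for each $\epsilon>0$ there is $\theta\in(0,1]$ such that
$$\varphi(s)+\varphi(s')-2\varphi\big(\tfrac{s+s'}2\big)\ \ge\ \tfrac\theta2\big[(s-s')^2-\epsilon\big]\qquad\text{for }|s|,|s'|\le2.$$
Let $z=T(u)$ and $z'=T(u')$. Compare each of them with their midpoint in its own energy, and add the two inequalities. Using (8) and $|E|\le n\Delta/2$, we get
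$$(u-u')\cdot(z-z')\ \ge\ F(z)+F(z')-2F\big(\tfrac{z+z'}2\big)\ \ge\ \tfrac\theta2\Big[\|z-z'\|_2^2-\tfrac{\epsilon n}4\Big].$$
Lemma 4(i) gives $\kappa_T(\epsilon)\le2/\theta$ on all the graphs at once. If $\rho(s^2)$ is convex, the argument works with $\theta=1$ and $\epsilon=0$ for every $\Delta$.

*Necessity.* Suppose $\varphi(s)-2ws$ has a unique minimizer $s(w)$ for every $w$. Since $\varphi$ is continuous and grows at least quadratically, $s(w)$ is continuous and tends to $\pm\infty$ as $w\to\pm\infty$. It is therefore onto $\mathbb R$. Every point then has a supporting line that touches $\varphi$ only there, so $\varphi$ is strictly convex.

Hence, if $\varphi$ is not strictly convex, some $w_0$ has two minimizers $s_1<s_2$. Adding the optimality inequalities for $w$ and $w_0$ shows that all minimizers are at most $s_1$ when $w<w_0$. Likewise they are at least $s_2$ when $w>w_0$.

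Take the complete bipartite graph $K_{\Delta,\Delta}$, with scores $w/2$ on one side and $-w/2$ on the other. Orient all edges from the first side to the second. By (8), the energy is, up to a constant,
$$\frac1{2\Delta}\sum_{(i,j)}\Big[(z_i+z_j)^2+\varphi(z_i-z_j)-2w(z_i-z_j)\Big].$$
All terms can be minimized simultaneously, and the graph is connected. So every minimizer equals $s/2$ on the first side and $-s/2$ on the second, for some minimizer $s$ of $\varphi(s)-2ws$.

Choose a scale $M>|w_0|$, and let $w=w_0\pm\eta$ with equal probabilities. After rescaling, $v(Y)\ge((s_2-s_1)/(4M))^2$ and $c\le\eta/(2M)$. Letting $\eta\to0$ shows that the floor is positive. ∎

**An explicit choice for convex penalties.** If $\rho(s^2)$ is convex, $T$ is a proximal map. It is then the gradient of a convex function $\Phi$ and satisfies $\|T(u)-T(u')\|^2\le\langle T(u)-T(u'),u-u'\rangle$.

Given $z$, let $u^0$ minimize $\Phi(u)-z\cdot u$ over $\Omega$. Optimality gives $\langle T(u^0)-z,u-u^0\rangle\ge0$ for all $u\in\Omega$. Therefore
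$$\|T(u)-T(u^0)\|^2\le\langle T(u)-z,\ u-u^0\rangle .$$
Expanding the left side around $z$ yields (3) with $\epsilon=0$, $W=I$ and $d=2(T(u^0)-z)-u^0$. Condition (2) holds with $\kappa=3$. So each round needs one convex program, and the pseudo-residuals are supported on the labeled nodes.

**Proof of Proposition 3.** (a) Replacing $T$ by $-T$ does not change $\kappa_T$, so in the monotone case we may assume that $\phi$ is nondecreasing. Put $x=\phi(Su)-\phi(Su')$. Since $S$ is symmetric with operator norm at most one,
$$\|T(u)-T(u')\|^2\le\|x\|^2\le\Lambda\langle x,S(u-u')\rangle=\Lambda\langle T(u)-T(u'),u-u'\rangle .$$
Lemma 4(i) applies.

A continuous non-monotone $\phi$ has points $s'<s^0<s''$ with $\phi(s')=\phi(s'')\ne\phi(s^0)$. Since $T(s\mathbf 1)=\phi(s)\mathbf 1$, Lemma 4(ii) applies.

(b) On vectors $(x,x,x',x')$, listed around the cycle, $S$ acts as the invertible map $(x,x')\mapsto\frac13(2x+x',\,x+2x')$. In units of $1/20$, the bias is $4$ and the network computes the following values.

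| $u$ | $Su$ | $S\,\mathrm{ReLU}(Su)$ | After bias and ReLU |
|---|---|---|---|
| $(20,-13)$ | $(9,-2)$ | $(6,3)$ | $(2,0)$ |
| $(14,-4)$ | $(8,2)$ | $(6,4)$ | $(2,0)$ |
| $(17,-17/2)$ | $(17/2,0)$ | $(17/3,17/6)$ | $(5/3,0)$ |

The third input is the midpoint of the first two. The final multiplication by $S$ keeps its output distinct from theirs, so Lemma 4(ii) applies.

(c) Put $s=(u_1+u_2)/2$ and $x=|u_1-u_2|/2\in[0,1]$. Both outputs equal $Y=s+D$, where $D=x\tanh(\alpha x)\in[0,\tanh\alpha]$. If $Y$ is uncorrelated with $U$, then
$$\mathrm{Var}\,Y=\mathrm{Cov}(Y,D)\le\tfrac12\tanh\alpha\,\sqrt{\mathrm{Var}\,Y}.$$
By Corollary 1, the floor is at most $\frac14\tanh^2\alpha$. For $\alpha>0$, Lemma 4(ii) with the points $(1,-1)$, $(-1,1)$ and $(0,0)$ gives equality. For max pooling, $D=x$, and the same argument applies with $\tanh\alpha$ replaced by $1$. ∎
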